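# Dynamic Collusion-aware Learning: Optimal Revenue in Every Equilibrium of Contextual Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertisers in an ad exchange meet one another as often as they meet the seller, and this lets them collude. We study the contextual auction model of Golrezaei, Javanmard and Mirrokni when buyers can monitor each other, exchange messages and make voluntary side payments. Even the optimal reserve prices can then lose a constant fraction of the revenue in equilibrium. We propose a policy, Collusion-Resistant Auction with Bets (CRAB), whose $T$-period regret is
$$O\big(\sqrt{(N+d)T\log(NT)}+H\log(NH)\big)$$
in **every Nash equilibrium**. Here $N$ is the number of buyers, $d$ is the dimension of the context, and $H=1/(1-\gamma)$ for the buyers' discount factor $\gamma$. The policy knows neither the preferences, nor the noise distributions, nor $\gamma$. The benchmark is the long-run revenue of the **best dynamic mechanism in its best equilibrium**, for a seller who knows all of these and buyers who are free to leave. Thus self-enforcing collusion costs the seller nothing in the long run. The main tool is an optional bet on rivals' bids, financed by those rivals.

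## 1. Introduction

A seller in an online marketplace observes rich information about each item and uses past sales to learn how it affects willingness to pay. Her buyers are few and long-lived. Golrezaei, Javanmard and Mirrokni (2020), henceforth GJM, ask how she should learn to price when these buyers are strategic. They show that delayed updates and a little price experimentation keep an impatient buyer from misleading her.

Repeated interaction creates a second difficulty. Buyers can take turns bidding low and punish anyone who breaks the arrangement. Delay does not prevent this, because the reward for a low bid comes from a rival in the next period. Repetition also gives the seller an opportunity, since a dynamic mechanism can earn more than any sequence of static auctions. These observations lead to our question: *how much of the optimal dynamic revenue can an uninformed seller secure, whichever equilibrium the buyers play?*

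We show that she can secure all of it, up to a sublinear loss, at every discount factor. We keep the linear valuations, heterogeneous preferences and discounted utilities of GJM. We drop the assumptions of log-concave noise and a positive definite context covariance. Buyers may talk, use a mediator and pay each other. They cannot sign binding contracts among themselves.

- **CRAB policy.** When the buyers know the value distributions and the seller does not, the regret in every Nash equilibrium is $\tilde O(\sqrt{(N+d)T}+H)$ against the optimal dynamic mechanism (Theorem 1). A version without entry fees has the same regret against Myerson's auction, and hence against the optimal personalized reserves.
- **CRAB-II policy.** When each buyer knows his own distribution and has arbitrary information about the others', a change of one parameter gives expected regret $\tilde O(Nd^{1/4}T^{3/4}+H)$ in every Bayes–Nash equilibrium (Theorem 2).

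Both policies rest on the following observation. A cartel must make its members' bids predictable to each other, or shift them away from their competitive distribution. We let any buyer bet secretly on his rivals' bids at the competitive odds, and we collect his winnings from those rivals. A buyer who bids independently loses nothing on average from such bets. A member of a cartel gains more by betting against it once than by staying in it. The device also applies beyond single-item auctions (Theorem 3).

These guarantees require a richer format than a second-price auction. A buyer may always stay out after seeing his value, but if he enters and a bet is placed, he can lose money ex post. Stakes of order $H$ suffice.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the two policies, and Section 6 concludes. Appendix A discusses extensions, and the remaining appendices contain the proofs.

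## 2. Related Work

*Pricing with Strategic Buyers and Demand Learning:* Amin et al. (2013) show that sublinear regret against a single strategic buyer requires discounting. GJM treat several buyers and contexts. Their regret is polylogarithmic for known noise, $\tilde O(\sqrt T)$ for a location–scale family, and $\tilde O(T^{2/3})$ against a robust benchmark for an ambiguity set. Golrezaei, Jaillet and Liang (2019) obtain $\tilde O(d\sqrt T)$ for nonparametric noise and a common preference vector, and leave heterogeneous preferences open. Haghtalab et al. (2022) develop delay as a general tool for a single agent. Kanoria and Nazerzadeh (2021) analyze truthful play by patient buyers.

These papers use static benchmarks and do not address collusion. For instance, GJM bound the benefit of a false bid by its effect on later episodes, which presumes that rivals do not react within the current episode. We take episodic delay and randomized isolation of a buyer from this literature. Our pessimistic estimates follow the dominated empirical distributions of Guo et al. (2019).

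*Dynamic Mechanism Design:* Charging in advance for future surplus is a standard device. Krasikov et al. (2023) study the distortions that remain when the principal is more patient than the agent, and Proposition 1 is an accounting argument of that kind. Deng et al. (2019) learn in contextual auctions and compete with a constant fraction of the optimal dynamic revenue under ex post participation.

*Collusion in Auctions:* Bidding rings and bid rotation are analyzed by McAfee and McMillan (1992), Skrzypacz and Hopenhayn (2004) and Aoyagi (2007). Che and Kim (2006) attain the optimal static revenue with a known prior when agents cannot collude on participation. Pavlov (2008) and Che and Kim (2009) allow such collusion under further conditions. Larionov (2023) finds particular collusive equilibria with full surplus extraction, for binary values and in the patient limit.

The closest technique is the guaranteed utility mechanism of Csóka (2021) and Csóka et al. (2024); see also Csóka (2025). We borrow its sequential settlement of externalities and its use of individual guarantees. That mechanism resists collusion because its allocation is efficient, so the guarantees exhaust the available surplus. A revenue-optimal auction is inefficient, and the buyers can jointly exceed their guarantees. Our contribution is to close this gap by letting buyers choose the bets and by setting the stakes high enough.

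Bets on rivals' reports appear in Crémer and McLean (1988), where they exploit correlated values. Rewards for informants financed by fines appear in Spagnolo (2004); our bets need no evidence. In effect, the bets enforce within one period the distributional quota that Jackson and Sonnenschein (2007) impose across many.

## 3. Model

We write $[a]=\{1,\dots,a\}$ and $y_+=\max\{y,0\}$, and $\mathbb I$ denotes an indicator. All constants in $O(\cdot)$ are absolute.

A firm offers one item in each period $t\ge1$ to $N\ge2$ buyers. The public contexts $x_t\in\mathbb R^d$ are i.i.d. from a distribution $\mathcal D$, with $\|x_t\|\le1$. Buyer $i$ has value
$$v_{it}=\langle x_t,\beta_i\rangle+z_{it}\in[0,1],\qquad\|\beta_i\|\le1 .$$
The noises $z_{it}\sim F_i$ have mean zero and are independent of each other and of the contexts. The distributions $F_i$ are otherwise arbitrary.

### 3.1. Repeated Auctions with Side Dealings

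The firm commits to a policy. Each period has four steps.

1. The context is revealed, and each buyer privately learns his value.
2. The buyers may deal with each other.
3. The buyers send sealed messages to the firm, who allocates the item and settles payments.
4. The firm announces the next period's terms and may sell entry tickets for it. The buyers may deal with each other before and after this sale.

*Dealing* is any finite exchange of messages and voluntary transfers, possibly through a mediator who has no money and sees only what he is told. Transfers in period $t$ are bounded by some polynomial in $t$.

Values are never verifiable. A buyer's ticket purchase and messages stay sealed until the auction they concern is settled. After that, rivals may observe any of them, with one exception: our policy collects a *confidential report* that only the firm sees. We call any such specification of dealing and monitoring a *side game*. The firm does not know it.

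A policy is *admissible* if a buyer can leave for good after any step 1 without further payments, and the firm's expected net outlay in any period is at most $2$. The second condition only excludes unbounded borrowing from the future.

### 3.2. Utility-maximizing Buyers

Buyers are risk neutral and maximize expected utility discounted by $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Until Section 5, the buyers know $\mathcal D$, $\gamma$ and $(\beta_i,F_i)_{i\in[N]}$, and the firm knows none of them. The buyers play an arbitrary Nash equilibrium, so threats need not be credible.

**Example 1 (Optimal Reserves Can Have Linear Regret).** Let two buyers have values uniform on $[1/2,1]$. The optimal static auction is a second-price auction with reserve $1/2$. Truthful bidding gives the firm $2/3$ and each buyer $1/12$.

Now let the buyers alternate, with one bidding his value and the other bidding zero. If the first loses or pays more than $1/2$, both bid truthfully forever. A deviation gains at most $1/4$ and costs
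$$\frac{\gamma}{4(1-\gamma^2)}-\frac{\gamma}{12(1-\gamma)},$$
which exceeds $1/4$ for $\gamma\ge5/6$. This classical rotation is therefore an equilibrium, and the firm loses $T/6$. Each buyer needs to observe only his own allocation and payment.

### 3.3. Benchmark and Firm's Regret

For $q\in(0,1]$ and $\lambda\in[0,1]$, define
$$\nu_i(q|x)=\max\{y:\mathbb P(v_{it}\ge y\mid x_t=x)\ge q\},\qquad A_i(q|x)=\int_0^q\nu_i(s|x)\,ds,$$
$$\Psi_i^\lambda(q|x)=\lambda A_i(q|x)+(1-\lambda)\,q\,\nu_i(q|x),\qquad \Psi_i^\lambda(0|x)=0 .$$
We often suppress $x$. For a curve $\Psi_i$ with $0\le\Psi_i(q)\le q$, let $\Psi_i^+$ be its least nondecreasing concave majorant and $\psi_i$ the derivative of $\Psi_i^+$. With $s_1,\dots,s_N$ independent and uniform on $[0,1]$, put
$$\mathrm{Val}(\Psi)=\mathbb E\max_i\psi_i(s_i),\qquad R_\lambda=\mathbb E_{x\sim\mathcal D}\,\mathrm{Val}\big(\Psi^\lambda(\cdot|x)\big).$$
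Thus $R_0$ is the revenue of Myerson's (1981) auction, $R_1$ is the first-best welfare, and $R_\lambda$ is nondecreasing. For two buyers with values uniform on $[0,1]$, $R_\lambda=\frac1{2-\lambda}-\frac1{3(2-\lambda)^2}$, which rises from $5/12$ to $2/3$.

Let $\mathsf{Rev}(T)$ be the firm's expected net receipts in the first $T$ periods.

**Proposition 1 (Benchmark).** *Every admissible policy, even one that knows all parameters, satisfies $\mathsf{Rev}(T)\le TR_\gamma+3H$ in every Nash equilibrium.*

The proof is in Appendix C. We define the regret by $\mathsf{Reg}(T)=TR_\gamma-\mathsf{Rev}(T)$.

## 4. CRAB: A Collusion-Resistant Auction with Bets

Episode $k$ has length $\ell=\ell_k=2^{k-1}$ and consists of the periods $E_k=\{\ell_k,\dots,\ell_{k+1}-1\}$. Its stake, entry bonus, betting fee and audit probability are
$$K=\min\{\bar K,\ell\},\qquad \eta=\frac1{N\ell},\qquad \varphi=(N\ell)^{-6},\qquad \varepsilon=\ell^{-2}.$$
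The default cap is $\bar K=\infty$, which requires no knowledge of $\gamma$.

The firm announces a number $m$ of ranks, nonincreasing *tables* $w_i(\cdot|x):[m]\to[0,1]$, a weight $\hat\lambda\in[0,1]$ and ticket prices $P_i$. Rank $1$ is the highest, and $w_i(r|x)$ is a pessimistic estimate of $\nu_i(r/m|x)$. We write $\mu$ for the uniform distribution on rank profiles.

**Rank auction.** A ticket holder may enter by submitting a rank $r_i\in[m]$, and then receives $\eta$. For each absent buyer, the firm draws an independent uniform rank. Let $\hat\Psi_i$ be the piecewise linear curve with $\hat\Psi_i(0)=0$ and
$$\hat\Psi_i(r/m)=\frac rm\,w_i(r)+\frac{\hat\lambda}m\sum_{j\le r}\big(w_i(j)-w_i(r)\big).$$
The score of rank $r$ is the slope of $\hat\Psi_i^+$ on $(\frac{r-1}m,\frac rm)$. The highest positive score wins, with ties broken by index. So buyer $i$ wins exactly when $r_i\le\sigma_i$, for a threshold $\sigma_i=\sigma_i(r_{-i})\in\{0,\dots,m\}$. He pays $w_i(\sigma_i)$. If the winner is absent, the item is withheld.

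The revenue and the buyers' surplus according to the tables are
$$\hat p(x)=\sum_i\mathbb E_\mu\Big[\frac{\sigma_i}m\,w_i(\sigma_i)\Big],\qquad \hat u_i(x)=\mathbb E_\mu\Big[\frac1m\sum_{j\le\sigma_i}\big(w_i(j)-w_i(\sigma_i)\big)\Big].$$
Terms with $\sigma_i=0$ are zero throughout. Note that $\sum_i\hat u_i\le\sum_i\mathbb E_\mu\sigma_i/m\le1$.

**Bets.** Any buyer $i$ may also name a set $Z\subseteq[m]^{N-1}$. He pays the fee $\varphi$ and receives
$$K\big(\mathbb I(r_{-i}\in Z)-\mu(Z)\big)=\sum_{j\ne i}D_{ij},\qquad D_{ij}=K\big(\mu(Z\mid r_l,\ l\le j)-\mu(Z\mid r_l,\ l<j)\big),\tag{1}$$
where $l$ ranges over buyers other than $i$. Buyer $j$ pays $D_{ij}$ if he entered, and otherwise the firm pays it. For any fixed ranks of the others, $D_{ij}$ has mean zero when $r_j$ is uniform.

**Audits.** Each buyer also sends a confidential report $(\hat v_{it},\hat\gamma_{it})\in\{0,1/\ell,\dots,1\}^2$. A missing report counts as $(0,0)$. After all messages are in, with probability $\varepsilon$ the firm cancels the auction, bonuses and bets, without refunding tickets. She publicly selects a uniformly random buyer and a uniform price $\xi\in\{1/\ell,\dots,1\}$.

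That buyer buys the item at $\xi$ if $\hat v_{it}\ge\xi$. He buys a claim to one unit of money next period at $\xi$ if $\hat\gamma_{it}\ge\xi$. The market then *closes* for the rest of this episode and all of the next. Contexts are still observed while it is closed.

**Estimates.** Let
$$n=\ell_{k-2},\qquad m=n/2,\qquad L=\log(Nn^2),\qquad \rho=\sqrt{NL/m},\qquad \kappa=2\rho/N .$$
If $k\le4$ or $\rho>1/4$, the episode is *trivial*: we instead take $m=1$ and set the tables, weight and ticket prices to zero. Otherwise, with sums over $s\in E_{k-2}$, put
$$\Lambda=I+\sum_sx_sx_s^{\mathsf T},\qquad \hat\beta_i=\Lambda^{-1}\sum_sx_s\hat v_{is},\qquad |x|=\sqrt{x^{\mathsf T}\Lambda^{-1}x},$$
$$\delta(x)=3\sqrt L\big(|x|+\sqrt{2d/n}\big)+2/n .$$
Retain the $m$ periods with the smallest $|x_s|$, breaking ties by time. Sort their residuals $\hat v_{is}-\langle x_s,\hat\beta_i\rangle$ as $\hat z_{i,(1)}\ge\dots\ge\hat z_{i,(m)}$. With $J(r)=\lfloor(1+\rho)r+\kappa m\rfloor+1$, set
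$$w_i(r|x)=\langle x,\hat\beta_i\rangle+\hat z_{i,(J(r))}-\delta(x),\tag{2}$$
clipped to $[0,1]$. If $J(r)>m$, set $w_i(r|x)=0$.

Let $\hat\gamma$ be buyer 1's reported discount factor in the last period of $E_{k-2}$, and set $\hat\lambda=(\hat\gamma-2/n)_+$. Let $\tilde u_i$ be the average of $\hat u_i(x_s)$ over $s\in E_{k-1}$, and set
$$P_i=\hat\lambda(1-\varepsilon)\big((1-\rho)\tilde u_i-2\kappa\big)_+ .\tag{3}$$

> **CRAB Policy.** For $k=1,2,\dots$:
>
> *Updating Estimates:* Compute the tables (2) from episode $k-2$ and the ticket prices (3).
>
> *Selling Tickets:* For each open period $t\in E_k$, offer buyer $i$ a ticket at price $P_i$ at the end of period $t-1$.
>
> *Audit Phase:* With probability $\varepsilon$, audit one buyer and close the market until episode $k+2$.
>
> *Auction Phase:* Otherwise, run the rank auction and settle the bets by (1).

The policy is admissible. Two of its features matter most. Messages are ranks, so their competitive distribution is exactly uniform, and estimation errors do not distort the odds of a bet. Learning uses only the confidential reports, which have no visible effect for a long time unless an audit closes the market. A cartel therefore has almost no means of rewarding a false report.

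### 4.1. Regret Bound of the CRAB Policy

**Theorem 1 (Regret Bound: Every Equilibrium).** *Let $\bar K\in[12H,\infty]$. For every instance, every side game, every Nash equilibrium under CRAB and every $T$,*
$$\mathsf{Reg}(T)=O\Big(\sqrt{(N+d)\,T\log(NT)}+H\log(NH)\Big).$$
*If the policy uses $\hat\lambda=0$, so that tickets are free, the same bound holds for $TR_0-\mathsf{Rev}(T)$. If $\bar K=\infty$, then after the first $O(H\log(NH))$ periods the expected number of bets settled up to time $T$ is $O(N\log T)$.*

The first term is the cost of estimation. The second is the wait until episodes are long relative to the buyers' patience. For comparison, learning Myerson's auction to accuracy $\epsilon$ from exact value samples takes $\Omega(N/\epsilon^2)$ samples (Guo et al. 2019), and regret $\Omega(H)$ is unavoidable with one strategic buyer (Amin et al. 2013, Zuo 2026). Those bounds concern neighboring models, and we do not prove a matching lower bound in ours.

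The proof is in Appendix B. We first show that each buyer can secure a certain level of utility against all behavior of the others, by hedging with a bet. Let $S$ be the buyers' total continuation payoff above these levels, and let $\Delta$ measure how well they can predict each other's ranks. Collusion yields at most $4\Delta$ per period, so $S\lesssim4H\Delta$. A buyer can also pretend to cooperate and then bet on what he has learned, so $K\Delta\lesssim S$. When $K\ge12H$, the two inequalities force $\Delta$ and $S$ to be negligible. Ranks are then nearly uniform and independent, and almost everyone enters, which determines the revenue.

## 5. Buyers' Knowledge of the Market

A buyer may know much less about his rivals than about himself. Suppose that $\theta=(\beta_i,F_i)_{i\in[N]}$ is drawn from an arbitrary prior. Buyer $i$ observes $(\beta_i,F_i)$ and an arbitrary signal about $\theta$. The prior, the signal structure, $\mathcal D$ and $\gamma$ are common knowledge among the buyers and unknown to the firm.

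A buyer can now distort his ranks in a way that depends on his own parameters and is invisible to his rivals. This gains him little, but the gain could finance a cartel's boycotts. The **CRAB-II** policy is CRAB with the larger bonus $\eta=\min\{1/N,(d/\ell)^{1/4}\}$.

**Theorem 2 (Regret Bound: Privately Known Distributions).** *Let $\bar K\in[12H,\infty]$. For every prior, signal structure and side game, and every Bayes–Nash equilibrium under CRAB-II, the regret averaged over the prior is*
$$O\Big(Nd^{1/4}T^{3/4}\sqrt{\log(NT)}+H\log(NH)\Big).$$

The proof is in Appendix G.

## 6. Conclusion

An uninformed seller facing the worst equilibrium can earn the same long-run revenue as a fully informed seller who selects the best one. Delay protects her estimates from manipulation, and bets protect her auctions from self-enforcing collusion.

Our argument uses risk neutrality, a common discount factor and participation before the outcome is known. It remains open how much can be secured in every equilibrium if a buyer may never pay more than his realized value. We have also not tried to make the bets succinct.

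# Discussion and Proofs

## Appendix A. Discussion

The two statements below are proved in Appendix H.

### A.1. Beyond Single-item Auctions

Suppose that types lie in finite sets and are i.i.d. over time with a known product distribution $\mu$. Take any Bayesian incentive compatible, interim individually rational direct mechanism for selling private goods, with each buyer's value and payment in $[0,1]$. Run it in every period, drawing absent buyers' types from $\mu$ and withholding their goods. Add an entry bonus $\eta\in(0,1]$ and the bets (1) on reported types, with $K=12H$ and $\varphi=\eta^2$.

**Theorem 3 (General Mechanisms).** *For every side game and every Nash equilibrium, the average revenue over any $\ell\ge12H$ consecutive periods is at least the mechanism's truthful revenue minus $O(N^2\eta)$.*

### A.2. Existence of Equilibria

The firm's message sets and lotteries are finite. If the side game and the supports of $\mathcal D$ and the $F_i$ are also finite, a Nash equilibrium exists, because discounting makes the game continuous at infinity (Fudenberg and Levine 1983). For general distributions, the proof of Theorem 1 uses only the approximate equilibrium condition (NE) of Appendix B, and this condition can always be met.

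**Proposition A.1.** *For every instance of Section 3 and every side game, some strategy profile under CRAB satisfies (NE).*

### A.3. Binding Cartels

Theorem 1 cannot extend to binding side contracts. Two buyers with values uniform on $[0,1]$ could then act as one buyer with value $\max\{v_1,v_2\}$. The proof of Proposition 1 bounds the long-run revenue from that buyer by $\gamma+2/(3\sqrt3)$ per period. For small $\gamma$, this is below $5/12\le R_\gamma$.

## Appendix B. Proof of Theorem 1

*Round* $t$ consists of step 4 of period $t-1$ and steps 1–3 of period $t$. We measure buyers' round-$t$ payoffs in period-$t$ units, so a ticket costs $P_i/\gamma$. A claim sold in an audit is counted in the round of its sale. Let $\Theta_t$ be the announced terms, including whether the market is open. Let $\omega_t$ indicate that the market is open and there is no audit.

An episode is *late* if it and all later episodes satisfy $\ell\ge12H$ and $\gamma^\ell\le(N\ell)^{-7}$. Since $\gamma\le e^{-1/H}$, the other episodes have total length $O(H\log(NH))$. In a late episode, $K\ge12H$ and
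$$2H\gamma^\ell\le\varphi H/K,\qquad e_k:=3\varphi H/K\le\varphi/4 .\tag{4}$$
We use only the following consequence of Nash equilibrium.

**(NE)** For each round $t$ of a late episode $k$, no buyer gains more than $e_k$ in expectation, in period-$t$ units, by changing his strategy from round $t$ on.

Let $\mathcal I_{it}$ be buyer $i$'s information when he submits his messages, including those messages. With $r$ the rank profile after the firm's draws, define
$$\Delta_{it}=\mathbb E\big[\omega_t\,\mathrm{TV}\big(\mathrm{Law}(r_{-i}\mid\mathcal I_{it}),\,\mu\big)\big],\qquad\Delta_t=\sum_i\Delta_{it},$$
where TV is the total variation distance.

Let $X^\circ$ be the set of contexts at which $w_i(r|x)\le\nu_i(r/m|x)$ for all $i$ and $r$. The terms are *sound* if
$$P_i\le\gamma(1-\varepsilon)\,\mathbb E_x\big[\hat u_i(x)\,\mathbb I(x\in X^\circ)\big]\quad\text{for all }i .$$
Round $t$ is *regular* if $\omega_t=1$, the terms are sound and $x_t\in X^\circ$. Let $M_t$ be the number of absent buyers if the round is regular, and zero otherwise. Let $\chi_t$ be the number of bets settled.

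The next three propositions are proved in Appendices D, E and F.

**Proposition B.1 (Bounding Collusion).** *In a late episode, $\Delta_t\le3N\varphi/K$ for every $t$, and*
$$\sum_{t\in E_k}\mathbb E[\varphi\chi_t+\eta M_t]\le20\,\ell N\varphi/K .$$

**Proposition B.2 (Accuracy of Reports).** *In a late episode, with probability at least $1-1/\ell$, all reports in open rounds satisfy $|\hat v_{it}-v_{it}|\le2/\ell$ and $|\hat\gamma_{it}-\gamma|\le2/\ell$.*

**Proposition B.3 (Estimation Error).** *Let $\lambda=\gamma$, or $\lambda=0$ for the version with free tickets. Suppose that episode $k-2$ is late and episode $k$ is not trivial. Then each round $t\in E_k$ is regular with probability $1-O(1/n)$, and*
$$\mathbb E\Big[\hat p(x_t)+\sum_iP_i\Big]\ge R_\lambda-O\big(\rho+\sqrt{dL/n}\big).$$

Let $\mathsf{rev}_t$ be the firm's expected net receipts in round $t$, so that $\mathsf{Rev}(T)\ge\sum_{t\le T}\mathsf{rev}_t$. Her payments $D_{ij}$ for absent buyers have mean zero. Her other expected outlays are at most $N\eta+\varepsilon\le2$. Hence every round has regret at most $3$.

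By convexity of TV, the law of $r$ given $(\Theta_t,x_t)$ is within $\Delta_{1t}$ of $\mathrm{Law}(r_1)\otimes\mu$, and the law of $r_1$ is within $\Delta_{2t}$ of uniform. Both distances are averaged with weight $\omega_t$. In a regular round without absences, the firm collects $\sum_iP_i\le1$ and the winner's price. That price is a $[0,1]$-valued function of $r$ whose mean under $\mu$ is $\hat p(x_t)$. Therefore
$$\mathsf{rev}_t\ge\mathbb E\Big[\hat p(x_t)+\sum_iP_i\Big]-\Delta_t-4\,\mathbb P(t\text{ is not regular})-2\,\mathbb EM_t-N\eta-\varepsilon .\tag{5}$$

Proposition B.1 gives $\sum_{t\in E_k}(\Delta_t+\mathbb EM_t)=O(1)$. So any initial part of an episode covered by Proposition B.3 has regret $O(\sqrt{(N+d)\ell L})$. A trivial episode with $k\ge5$ has regret at most $3\ell\le12\rho\ell=O(\sqrt{N\ell L})$. All remaining episodes together contribute $O(H\log(NH))$. Summing over the doubling episodes proves the regret bounds.

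If $\bar K=\infty$, then $K=\ell$, and Proposition B.1 allows at most $20N$ bets in expectation per late episode. $\square$

## Appendix C. Proof of Proposition 1

Fix $t$ and condition on $x_t$. Given $v_{it}=v$, let $Q_i(v)$ be buyer $i$'s probability of receiving the item in period $t$. Let $U_i(v)$ be his expected discounted payoff from step 1 of period $t$ on.

The value $v_{it}$ is unverifiable, independent of the past and of other values, and irrelevant to later payoffs. The buyer can leave, or act from then on as though his value had been $v'$. Hence, outside a null set,
$$U_i(v)\ge\max\{0,\ U_i(v')+(v-v')Q_i(v')\}.$$
These are the constraints of a one-shot auction. By Myerson's (1981) monotonicity and envelope argument, there is a measure $G_i$ on $(0,1]$ such that, for almost every $s$,
$$Q_i(\nu_i(s))=\int\mathbb I(s\le q)\,G_i(dq),\qquad U_i(\nu_i(s))\ge\int\big(\nu_i(s)-\nu_i(q)\big)_+G_i(dq).$$
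Write $v_{it}=\nu_i(s_i)$ with $s_i$ uniform. Then
$$\mathbb E[v_{it}Q_i-(1-\gamma)U_i]\le\int\Psi_i^\gamma\,dG_i\le\int(\Psi_i^\gamma)^+dG_i=\mathbb E\big[\psi_i(s_i)\,\mathbb I(i\text{ wins})\big].$$

Let $Y_t$ be the expected welfare in period $t$, and let $\bar U_t$ be the sum of the buyers' expected continuation payoffs. Summing over $i$ and averaging over $x_t$ gives $Y_t-(1-\gamma)\bar U_t\le R_\gamma$. Side payments cancel, so the firm receives $Y_t-\bar U_t+\gamma\bar U_{t+1}$ in period $t$. Thus
$$\mathsf{Rev}(T)\le TR_\gamma-\gamma\bar U_1+\gamma\bar U_{T+1}.$$
Admissibility gives $\bar U_1\ge0$ and $\bar U_{T+1}\le3H$. $\square$

## Appendix D. Proof of Proposition B.1

Let $y_{it}$ be buyer $i$'s payoff in round $t$. Let $a_{it}\le2$ be the part due to his ticket, the auction, the bonus and the audit. Let $\tau_{it}$ be his net side transfers. These transfers sum to zero, and the firm's share of (1) has mean zero. So
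$$\sum_i\mathbb Ey_{it}=\sum_i\mathbb Ea_{it}-\varphi\,\mathbb E\chi_t,\tag{6}$$
and the same holds conditionally on the history before round $t$.

### D.1. Balanced plans

Fix the terms and the context. An entrant's auction payoff is
$$u_i(v,r)=\big(v-w_i(\sigma_i)\big)\mathbb I(r_i\le\sigma_i)+\eta\in[\eta-1,\eta+1].$$
Let $\bar u_i(v,r_i)$ be its mean over $r_{-i}\sim\mu$. A *plan* is a randomized map from the buyer's value to a rank or to absence. It is *balanced* if all ranks are equally likely.

A balanced plan that enters with probability $\alpha$ submits a rank at most $j$ with probability $\alpha j/m$. The expected value on that event, $\mathbb E[v\,\mathbb I(\text{enter},\,r_i\le j)]$, is at most $A_i(\alpha j/m)$. Equality holds for all $j$ if the buyer writes $v=\nu_i(s)$ with $s$ uniform, randomizing at atoms, and enters with rank $\lceil ms/\alpha\rceil$ when $s\le\alpha$. So the best payoff of such a plan against uniform ranks is
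$$V_i(\alpha)=\mathbb E_\mu\Big[A_i(\alpha\sigma_i/m)-\alpha\frac{\sigma_i}m\,w_i(\sigma_i)\Big]+\alpha\eta .$$
This function is continuous and concave. Let $V_i^*(x)\ge0$ be its maximum over $[0,1]$. If $x\in X^\circ$, then $\nu_i(s)\ge w_i(j)$ for $s\le j/m$, and therefore
$$V_i(\alpha)\le V_i(1)-(1-\alpha)\eta,\qquad V_i(1)\ge\hat u_i(x)+\eta .\tag{7}$$

Define
$$\Gamma_i=-P_i/\gamma+(1-\varepsilon)\,\mathbb E_xV_i^*(x),\qquad c_{it}=\mathbb I(\text{open})\big((\Gamma_i)_++c_i^{\rm aud}\big)\in[0,2],$$
where $c_i^{\rm aud}\in[0,2\varepsilon]$ is the expected audit payoff under the best reports. The quantity $c_{it}$ is a function of $\Theta_t$. Taking expectations under the equilibrium, put
$$W_{it}=\sum_{s\ge t}\gamma^{s-t}\,\mathbb Ey_{is},\qquad C_{it}=\sum_{s\ge t}\gamma^{s-t}\,\mathbb Ec_{is},\qquad S_t=\sum_i(W_{it}-C_{it}).$$

### D.2. Three inequalities

Throughout, $t$ lies in a late episode $k$.

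**Lemma D.1 (Guarantee).** $S_t\ge-2Ne_k$.

*Proof.* The *safe strategy* of buyer $i$ is as follows. He stays silent, pays no one and sends the best reports. He buys a ticket if $\Gamma_i>0$, and then uses an optimal balanced plan. Let $h(r_{-i})\in[\eta-1,\eta+1]$ be his expected auction payoff against $r_{-i}$. With probability $2/K$ he places a *hedge*: he draws $\xi'$ uniformly from $[\eta-1,\eta+1]$ and bets on $Z=\{h\le\xi'\}$.

Given $r_{-i}$, his expected winnings are $\mathbb E_\mu h-h(r_{-i})$. Given the past and $x_t$, his value and rank are independent of the others' messages. So the auction and the hedge together yield $\mathbb E_\mu h$, whatever the others do. His rank is uniform when he enters, so his liabilities $D_{ji}$ have mean zero. He therefore earns at least $c_{is}-2\varphi/K$ in expectation in every round $s\ge t$, since $\varphi/K$ is nonincreasing across episodes.

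A deviation that starts in episode $k$ cannot affect the terms of episodes $k$ and $k+1$. Later rounds contribute at most $2H\gamma^\ell$ to $C_{it}$, and $c_{is}\ge0$ on every path. By (4), playing safe from round $t$ yields at least $C_{it}-e_k$. Apply (NE) and sum over $i$. $\square$

**Lemma D.2 (Betrayal).** $(K-2)\Delta_t\le S_t+\frac32N\varphi$.

*Proof.* Consider this deviation of buyer $i$. In round $t$ he simulates his equilibrium strategy with an independent *fictitious* value, drawn from his value distribution given $x_t$. He carries out the simulated side dealings, including payments. He does not carry out the simulated ticket decision or messages to the firm. Toward the firm he plays safe, using his true value.

When he does not hedge, which has probability $1-2/K$, he bets on
$$Z=\{r_{-i}:\ \mathbb P(r_{-i}\mid\mathcal I_{it})>\mu(r_{-i})\},$$
computed from his simulated information. From round $t+1$ on he plays safe.

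His dealings with the firm are sealed. Hence the simulated information, the side transfers and the others' messages have their equilibrium joint law. Given $x_t$, his true value is independent of all of these, so the computation in Lemma D.1 still applies. The extra bet wins $(1-2/K)K\Delta_{it}$ in expectation, and he pays at most one fee in round $t$. In total he obtains at least
$$C_{it}-e_k+(K-2)\Delta_{it}-\varphi+\mathbb E\tau_{it}.$$
By (NE), this is at most $W_{it}+e_k$. Sum over $i$, using $\sum_i\tau_{it}=0$ and $e_k\le\varphi/4$. $\square$

**Lemma D.3 (Gain from Collusion).** $S_t-\gamma S_{t+1}\le4\Delta_t-\mathbb E[\varphi\chi_t+\eta M_t]$.

*Proof.* Given $\mathcal I_{it}$, the payoff $u_i$ is a function of $r_{-i}$ whose range has length at most $2$. Replacing $u_i$ by $\bar u_i$ therefore changes $\mathbb Ea_{it}$ by at most $2\Delta_{it}$.

Condition on open terms $\Theta_t$. Let $p$ be the probability that $i$ buys a ticket. This decision is independent of $(x_t,v_{it})$. Given also $x_t=x$, let $\alpha(x)\le p$ be his entry probability, and let $b_i(x)$ be the distance in TV of $\mathrm{Law}(r_i)$ from uniform. For any $j\ne i$, convexity gives $\mathbb E[\omega_tb_i(x_t)]\le\Delta_{jt}$. We take $j=i+1$ modulo $N$.

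An absent buyer's rank is uniform. So changing the entrant's rank on an event of probability $b_i(x)$ makes the ticket holder's plan balanced. If $p>0$, this and (7) give
$$\begin{aligned}\mathbb E[\mathbb I(\text{enter})\,\bar u_i\mid\Theta_t,x]&\le pV_i\big(\alpha(x)/p\big)+2b_i(x)\\&\le pV_i^*(x)-\eta\big(p-\alpha(x)\big)\mathbb I(x\in X^\circ)+2b_i(x).\end{aligned}\tag{8}$$
The last bound also holds if $p=0$. The expected audit payoff is at most $c_i^{\rm aud}$. Apart from the two TV errors, the conditional mean of $a_{it}-c_{it}$ is thus at most
$$p\Gamma_i-(\Gamma_i)_+-(1-\varepsilon)\eta\,\mathbb E_x\big[(p-\alpha(x))\,\mathbb I(x\in X^\circ)\big].$$
This is never positive. For sound terms, (7) gives $\Gamma_i\ge(1-\varepsilon)\eta\,\mathcal D(X^\circ)$, so it is at most
$$-(1-\varepsilon)\eta\,\mathbb E_x\big[(1-\alpha(x))\,\mathbb I(x\in X^\circ)\big]=-\eta\,\mathbb P(t\text{ is regular and }i\text{ is absent}\mid\Theta_t).$$
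Summing over $i$ gives $\sum_i\mathbb E(a_{it}-c_{it})\le4\Delta_t-\eta\,\mathbb EM_t$. Now apply (6). $\square$

### D.3. Combining the inequalities

For use in Appendix G, we allow an extra term $\zeta\ge0$ on the right side of Lemma D.3, nonincreasing across episodes. For Proposition B.1, $\zeta=0$. All parameters below are those of episode $k$.

By (6) and Lemma D.1, the sequence $S_t$ is bounded. Let $\bar S=\sup_{t\ge\ell_k}(S_t)_+$ and $\bar\Delta=\sup_{t\ge\ell_k}\Delta_t$. Iterating Lemma D.3 and applying Lemma D.2 gives
$$\bar S\le H(4\bar\Delta+\zeta),\qquad (K-2)\bar\Delta\le\bar S+\tfrac32N\varphi .$$
Since $K-2\ge5K/6\ge10H$, we get $\bar S\le N\varphi+\frac53H\zeta$, and then $\bar\Delta\le3N\varphi/K+\zeta/6$.

Write $B=N\varphi/K+\zeta$. For all $t\ge\ell_k$, we now have $4\Delta_t+\zeta\le12B$ and $-6HB\le S_t\le12HB$. Summing Lemma D.3 over the episode gives
$$\begin{aligned}\sum_{t\in E_k}\mathbb E[\varphi\chi_t+\eta M_t]&\le12\ell B-S_{\ell_k}-(1-\gamma)\sum_{\ell_k<t<\ell_{k+1}}S_t+\gamma S_{\ell_{k+1}}\\&\le18(\ell+H)B\le20\ell B.\end{aligned}\tag{9}$$
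This proves the proposition. $\square$

## Appendix E. Proof of Proposition B.2

The audit is a discrete version of the mechanism of Becker et al. (1964). The audited buyer's expected payoff is
$$\frac1\ell\sum_{j=1}^{\ell\hat v}\Big(v-\frac j\ell\Big)+\frac1\ell\sum_{j=1}^{\ell\hat\gamma}\Big(\gamma-\frac j\ell\Big).$$
It is maximized by rounding $v$ and $\gamma$ down to the grid. An error above $2/\ell$ in either coordinate costs at least $\ell^{-2}$.

Fix $i$ and $t\in E_k$. Define the public stopping round $t^*$ as $t+1$ if $i$ is audited in round $t$, and as $\ell_{k+2}$ otherwise. Let $i$ send the best report in round $t$, continue as though he had sent the prescribed one, and leave at the start of round $t^*$. Before $t^*$, the play is unchanged except for his audit payoff. From $t^*$ on, he earns at least zero.

It remains to bound what he gives up by leaving. Every round $s$ with $t^*\le s<\ell_{k+2}$ is closed. By (6), the buyers' total equilibrium payoff from $t^*$ on is at most $2NH\gamma^\ell$ in period-$t$ units. Every other buyer could also leave at $t^*$, so by (NE) each of them gets at least $-e_k$. Applying (NE) to buyer $i$, and then (4),
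$$\frac{\varepsilon}{N\ell^2}\,\mathbb P(t\text{ is open and }i\text{'s report is inaccurate})\le2NH\gamma^\ell+Ne_k\le N\varphi .$$
A union bound over the $N\ell$ pairs $(i,t)$ gives failure probability at most $N^3\ell^5\varphi\le1/\ell$. $\square$

## Appendix F. Proof of Proposition B.3

Note that $\kappa=2L/(\rho m)$, so $\kappa m\ge2$. By Bernstein's inequality, the average $\bar Y$ of at least $m$ i.i.d. variables in $[0,1]$ with mean $y$ satisfies
$$|\bar Y-y|\le\sqrt{2yL/m}+2L/(3m)\le\rho y+\kappa\tag{10}$$
with probability at least $1-2e^{-L}$.

**The good event.** For $s\in E_{k-2}$, write $z_{is}=z_i(U_{is})$, where $z_i$ is the nonincreasing quantile function of $F_i$ and the $U_{is}$ are independent uniforms. Let $X$ be the set of contexts $x$ in the support of $\mathcal D$ such that
$$\Big|\sum_s(x^{\mathsf T}\Lambda^{-1}x_s)\,z_{is}\Big|\le\sqrt L\,|x|\quad\text{for all }i .$$
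The coefficients in this sum have Euclidean norm at most $|x|$, and each noise lies in an interval of length one. Given the contexts, Hoeffding's inequality shows that a fixed $x$ lies outside $X$ with probability at most $2Ne^{-2L}$.

Let $\mathcal G$ be the event that all of the following hold.

1. There is no audit in episodes $k-3,\dots,k$, and all reports in episode $k-2$ are accurate to within $2/n$.
2. Every context of episode $k-2$ lies in $X$, and $\mathcal D(X)\ge1-1/n$.
3. For all $i$ and $r\in[m]$, the number $Y_{ir}$ of retained periods with $U_{is}\le r/m$ satisfies $|Y_{ir}-r|\le\rho r+\kappa m$.
4. For all $i$, $|\tilde u_i-u_i^\circ|\le\rho u_i^\circ+\kappa$, where $u_i^\circ=\mathbb E_x\hat u_i(x)$.

Item 1 follows from Proposition B.2 and the audit probabilities. Item 2 follows from a union bound and Markov's inequality. Items 3 and 4 follow from (10), because retention depends only on contexts, and the contexts of episode $k-1$ are independent of the functions $\hat u_i$. Since $e^{-L}=1/(Nn^2)$, we get $\mathbb P(\mathcal G)=1-O(1/n)$. We now work on $\mathcal G$ and fix $x\in X$.

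**Tables.** We have
$$\langle x,\hat\beta_i-\beta_i\rangle=-x^{\mathsf T}\Lambda^{-1}\beta_i+\sum_s(x^{\mathsf T}\Lambda^{-1}x_s)\big(z_{is}+\hat v_{is}-v_{is}\big),$$
whose absolute value is at most $(1+\sqrt L+2/\sqrt n)|x|\le3\sqrt L\,|x|$. Since $\sum_s|x_s|^2\le d$, every retained period has $|x_s|^2\le2d/n$. Let $U_{i,(j)}$ be the $j$th smallest retained uniform. It follows that
$$\big|\langle x,\hat\beta_i\rangle+\hat z_{i,(j)}-\nu_i(U_{i,(j)}|x)\big|\le\delta(x).$$
By item 3, $Y_{ir}<J(r)$, so $U_{i,(J(r))}>r/m$ whenever $J(r)\le m$. Hence $w_i(r|x)\le\nu_i(r/m|x)$, which shows that $X\subseteq X^\circ$.

For a lower bound, put $q_r=(r/m+3\kappa)/(1-2\rho)$. If $q_r\le1$, then
$$Y_{i,\lfloor mq_r\rfloor}\ge(1-\rho)(mq_r-1)-\kappa m\ge(1+\rho)r+2\kappa m-1\ge J(r).$$
So $J(r)\le m$ and $U_{i,(J(r))}\le q_r$. This gives
$$w_i(r|x)\ge\nu_i(q_r|x)-2\delta(x)\qquad\text{whenever }q_r\le1.\tag{11}$$

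**Revenue curves.** Write $\delta=\delta(x)$. For $q\in(0,1]$, let $r$ be the largest rank with $q_r\le q$, or zero if there is none. Then $q_{r+1}>q$ and $(1-2\rho)q-4\kappa\le r/m\le q$. By (11),
$$\frac rm\,w_i(r)\ge q\,\nu_i(q)-(2\rho+2\delta)q-4\kappa .$$
Since $q_{j+1}-q_j=1/((1-2\rho)m)$ and $\nu_i$ is nonincreasing, also
$$\frac1m\sum_{j\le r}w_i(j)\ge(1-2\rho)\big(A_i(q)-q_1\big)-2\delta q\ge A_i(q)-(2\rho+2\delta)q-4\kappa .$$
Item 1 gives $\lambda-4/n\le\hat\lambda\le\lambda$. So, with $a=2\rho+2\delta+4/n$, the function $\hat\Psi_i^+(q)+aq+4\kappa$ majorizes $\Psi_i^\lambda$. It is nondecreasing and concave, so it also majorizes $(\Psi_i^\lambda)^+$.

Consider a rule that gives the item to $i$ when $s_i<\bar q_i(s_{-i})$, with at most one winner. For any curves $\Psi$,
$$\sum_i\mathbb E\Psi_i^+(\bar q_i)=\mathbb E\sum_i\psi_i(s_i)\,\mathbb I(s_i<\bar q_i)\le\mathrm{Val}(\Psi),$$
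with equality for the rule that selects the largest positive $\psi_i(s_i)$ and breaks ties by index. Apply this to the optimal rule for $\Psi^\lambda$, using $\sum_i\mathbb E\bar q_i\le1$ and $4N\kappa=8\rho$. We obtain
$$\mathrm{Val}(\hat\Psi)\ge\mathrm{Val}(\Psi^\lambda)-10\rho-2\delta(x)-4/n .\tag{12}$$
In the rank auction, a positive threshold $\sigma_i/m$ is the right endpoint of a maximal linear piece of $\hat\Psi_i^+$ with positive slope. There $\hat\Psi_i^+=\hat\Psi_i$. Hence, for every context,
$$\mathrm{Val}(\hat\Psi)=\sum_i\mathbb E_\mu\hat\Psi_i(\sigma_i/m)=\hat p(x)+\hat\lambda\sum_i\hat u_i(x).\tag{13}$$

**Tickets.** By item 4,
$$(1-2\rho)u_i^\circ-3\kappa\le(1-\rho)\tilde u_i-2\kappa\le u_i^\circ-\kappa .$$
Since $\kappa\ge1/n\ge1-\mathcal D(X^\circ)$ and $\hat\lambda\le\gamma$, the terms are sound. Thus a round is regular with probability $1-O(1/n)$. Also $\sum_iP_i\ge\hat\lambda\sum_iu_i^\circ-8\rho-\varepsilon$. Combining this with (12) and (13), and using $\mathrm{Val}\in[0,1]$,
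$$\mathbb E\Big[\hat p(x_t)+\sum_iP_i\Big]\ge R_\lambda-O(\rho+1/n)-2\,\mathbb E\delta(x_t).$$

Finally, $|x_t|\le1$ and the Sherman–Morrison formula give $|x_t|^2\le2x_t^{\mathsf T}(\Lambda+x_tx_t^{\mathsf T})^{-1}x_t$. The $n+1$ contexts are exchangeable, and their quadratic forms in this inverse sum to at most $d$. So $\mathbb E|x_t|^2\le2d/(n+1)$, and $\mathbb E\delta(x_t)=O(\sqrt{dL/n})$. $\square$

## Appendix G. Proof of Theorem 2

Expectations now include the draw of $\theta$. The deviations in Lemmas D.1 and D.2 and in Appendix E use only a buyer's own parameters and his equilibrium beliefs, so those results still hold. Proposition B.3 holds after averaging over $\theta$, and (5) is unchanged.

Only (8) needs a replacement, because a rival cannot condition his bet on $\theta$. Condition on $(\theta,\Theta_t,x)$, and define
$$g_i=\mathbb E_\mu\Big[\mathbb I(\sigma_i\ge1)\int_{\sigma_i/m}^1\big(\nu_i(s)-w_i(\sigma_i)\big)_+ds\Big]\quad\text{if }x\in X^\circ,$$
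and $g_i=2$ otherwise. Every rank satisfies $\bar u_i(v,r_i)\le\eta+\mathbb E_\mu[\mathbb I(\sigma_i\ge1)(v-w_i(\sigma_i))_+]$. For $x\in X^\circ$, the mean of the right side is $V_i(1)+g_i$. Therefore the last bound in (8) holds with $g_i$ in place of $2b_i(x)$. Lemma D.3 follows with the extra term $\sum_i\mathbb Eg_i$.

This term vanishes in trivial episodes. Otherwise, suppose that episode $k-2$ is late. On $\mathcal G$ and for $x\in X$, (11) gives
$$g_i\le\mathbb E_\mu\big[\mathbb I(\sigma_i\ge1)(q_{\sigma_i}-\sigma_i/m)\big]+2\delta(x)\le4\rho\,\mathbb E_\mu\sigma_i/m+6\kappa+2\delta(x).$$
The exceptional event has probability $O(1/n)$. So we may take $\zeta=CN\sqrt{dL/n}$ for an absolute constant $C$, and this is nonincreasing across these episodes.

Section D.3 now gives $\Delta_t=O(\zeta)$ and $\sum_{t\in E_k}\mathbb EM_t=O(\ell\zeta/\eta)$. By (5), a nontrivial episode has regret $O(\ell\zeta/\eta+\ell N\eta)$. If $\eta=(d/\ell)^{1/4}$, this is $O(Nd^{1/4}\ell^{3/4}\sqrt L)$. If $\eta=1/N$, the bound $3\ell\le3Nd^{1/4}\ell^{3/4}$ suffices. Treating the other episodes as in Appendix B and summing completes the proof. $\square$

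## Appendix H. Proofs for Appendix A

### H.1. Proof of Theorem 3

Let $\bar u_i(\vartheta,\vartheta')$ be the interim payoff, including the bonus, of type $\vartheta$ reporting $\vartheta'$. Put $c_{it}=\mathbb E\bar u_i(\vartheta,\vartheta)$. The safe strategy is to stay silent, pay no one, enter, report truthfully and hedge. Lemmas D.1 and D.2 then hold with the same proofs.

Incentive compatibility and individual rationality give $\bar u_i(\vartheta,\vartheta')\le\bar u_i(\vartheta,\vartheta)$ and $\bar u_i(\vartheta,\vartheta)\ge\eta$. Hence
$$\mathbb Ea_{it}\le c_{it}+2\Delta_{it}-\eta\,\mathbb P(i\text{ is absent}).$$
This proves Lemma D.3 with every round regular.

By Section D.3, $\Delta_t=O(N\eta^2)$, and there are $O(N\eta)$ absences per round on average. As in Appendix B, the reported profile is within $\Delta_t$ of $\mu$. The loss per round is at most $N\Delta_t$, plus one per absence, plus $N\eta$. $\square$

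### H.2. Proof of Proposition A.1

In late rounds, every buyer plays the safe strategy, except that his hedge is replaced by a bet constructed below. Earlier play is arbitrary.

Fix $i$, the terms and the context, and let $\alpha$ maximize $V_i$. By concavity, there are supergradients $\pi_j\in[0,1]$ of $A_i$ at the points $\alpha j/m$, nonincreasing in $j$, such that
$$D=\mathbb E_\mu\Big[\frac{\sigma_i}m\big(\pi_{\sigma_i}-w_i(\sigma_i)\big)\Big]+\eta$$
is nonnegative if $\alpha=1$, zero if $0<\alpha<1$, and nonpositive if $\alpha=0$. Define
$$f(r)=\mathbb E_\mu\big[(\pi_{\sigma_i}-w_i(\sigma_i))\,\mathbb I(r\le\sigma_i)\big]\in[-1,1].$$
With probability $2/K$, buyer $i+1$ (modulo $N$) bets on $\{f(r_i)\ge\xi'\}$, where $\xi'$ is uniform on $[-1,1]$.

If $i$ enters with rank $r$, his expected liability is $f(r)-D+\eta$. His net payoff is therefore
$$\mathbb E_\mu\big[(v-\pi_{\sigma_i})\,\mathbb I(r\le\sigma_i)\big]+D .$$
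For $v=\nu_i(s)$, we have $v\ge\pi_j$ when $s<\alpha j/m$, and $v\le\pi_j$ when $s>\alpha j/m$. Given the sign of $D$, the optimal balanced plan is thus optimal among all plans.

The others' ranks are uniform and independent, so every bet available to $i$ is fair. No strategy earns him more than $c_{is}$ in round $s$, and the prescribed one earns at least $c_{is}-2\varphi/K$. A deviation in episode $k$ cannot affect $c_{is}\in[0,2]$ before episode $k+2$. It therefore gains at most $2\varphi H/K+2H\gamma^\ell\le e_k$. $\square$
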